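# Decentralized Certification of Large-Signal Damping from Small-Signal Positivity with Application to DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regional pole placement guarantees a damping ratio $\zeta$ only for a linearized system. This paper shows that the decentralized positivity certificate of Sun et al. also limits the oscillations of the nonlinear system. We consider time-invariant, locally Lipschitz subsystems with constant input and output matrices, coupled by a static, locally Lipschitz network. Suppose that the certificate holds for all linearizations on a ball around an equilibrium $x^*$, with one constant storage matrix per subsystem. Then every trajectory starting in this ball satisfies $t\|\dot x(t)\|\le\Gamma\|x(0)-x^*\|$. The constant $\Gamma$ is computed locally and does not depend on the number of subsystems. For real storage matrices, $\Gamma<11/\zeta$, which is the optimal order. Neither analyticity nor a gradient structure is required. For linear subsystems in reciprocal nonlinear networks, the outputs obey such a bound with the constant $\max\{1,\pi/(4\arcsin\zeta)\}$, for complex storage matrices of any order. This constant is optimal for $\zeta\ge1/\sqrt2$. For DC microgrids with linear storage converters and constant power devices, the small-signal grid code thus becomes a large-signal one within prescribed voltage limits.

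**Keywords:** Regional pole placement, large-signal damping, decentralized certification, positive function, contraction, DC microgrid.

## 1 Introduction

A well-damped network settles without prolonged ringing. For linear systems, this requirement is expressed by confining the poles to a sector around the negative real axis, and it is classically verified by linear matrix inequalities (LMIs) [2]. Sun et al. [1] recently gave a decentralized test, in which each owner checks that a rotated transfer function is positive and the operator checks a condition on the network. Such tests are candidates for future grid codes [3].

Poles, however, describe only small deviations. Even if every linearization has stable poles, a nonlinear system can oscillate indefinitely [4]. For the *decay rate*, the remedy is well known: if all Jacobians satisfy the decay LMI with a common matrix, the nonlinear system contracts at that rate [5]. For the *damping ratio*, the same argument fails. It treats the Jacobian as a time-varying matrix, and time-varying matrices with real eigenvalues and a common Lyapunov matrix can generate almost undamped spirals (Rem. 2). It is therefore unclear what a damping certificate says about large signals.

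The natural large-signal statement is the estimate $t\|\dot x(t)\|\le\Gamma\|x(0)-x^*\|$. For linear systems, it is the standard estimate for analytic semigroups [6]. Brezis [7] proved it for gradient flows of convex functions. To our knowledge, extensions to other vector fields require holomorphy [8] or angle-boundedness, a global three-point inequality [9,10]. These are not conditions on the real linearizations. Moreover, the storage matrices of [1] are complex, whereas these results need a single inner product for both edges of the sector.

DC microgrids (DCMGs) show why the question matters. Their constant power loads (CPLs) are nonlinear, their protective elements are not smooth, and damping is needed most after large disturbances.

This paper proves that a damping certificate with constant storage matrices is a large-signal certificate. There are three results.

- **Nonlinear subsystems and networks (Th. 1).** The estimate holds with a locally computed constant that is independent of the network size. The key step (Lem. 1) spans a harmonic surface on the trajectory and applies Stokes' theorem. It thereby uses the Jacobians at points that the trajectory never visits.
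- **Linear subsystems and reciprocal nonlinear networks (Th. 2).** The outputs satisfy the estimate with an explicit constant that is also independent of the subsystem orders. The proof modifies the functional of Brezis by a skew-symmetric matrix extracted from the complex storage. The underlying commutator estimate is in the spirit of complex dilation in spectral theory [11].
- **Arbitrary disturbances (Th. 3).** If, in addition, the ports are scalar and the certificate holds globally, the initial deviation can be replaced by the energy injected by the disturbance.

*Notation.* $\operatorname{He}A=(A+A^{\mathsf H})/2$. The Euclidean norm and inner product are $|x|$ and $x\cdot y$, and $\|x\|_P^2=x^{\mathsf H}Px$. Symbols without the subscript $k$ denote stacked vectors or block-diagonal matrices. Conditions on Jacobians of Lipschitz maps are meant almost everywhere.

## 2 Problem Formulation

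Consider $N$ real subsystems and a static network,

$$\dot x_k=a_k(x_k)+B_kw_k,\qquad \eta_k=C_kx_k,\qquad k=1,\dots,N, \tag{1}$$

$$w=-F(\eta). \tag{2}$$

The maps $a_k$ and $F$ are locally Lipschitz on open domains, and each $B_k$ has full column rank. Let $x^*$ be an equilibrium. Fix $\theta\in(0,\pi/2)$ and $\sigma\ge0$. The target region is the sector with apex $-\sigma$ and half-angle $\beta=\pi/2-\theta$. It enforces the decay rate $\sigma$ and the damping ratio $\zeta=\sin\theta$.

**Definition 1.** (Positivity certificate) System (1)–(2) is *certified* if there are indices $y_k\in\mathbb R$ and constant Hermitian matrices $P_k\succ0$ such that, on the respective domains,

$$P_kB_k=C_k^\top,\qquad \operatorname{He}\big(e^{-j\theta}P_k(a_k'(x_k)+\sigma I)\big)+y_kC_k^\top C_k\preceq0, \tag{3}$$

$$\operatorname{He}\big(e^{-j\theta}F'(\eta)\big)+\operatorname{diag}\{y_kI\}\succeq0. \tag{4}$$

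Condition (3) involves only subsystem $k$, and (4) involves only the network and the indices. For a minimal linear subsystem, the KYP lemma shows that (3) is the local positivity condition of [1] with angle compensation $\theta$. Condition (4) is the network condition of [1], imposed on every linearization.

Adding $(y_k/\cos\theta)B_kC_kx_k$ to $a_k$ and $(y_k/\cos\theta)\eta_k$ to $F_k$ leaves the closed loop unchanged and turns all indices into zero. In Section 3, we assume that this has been done.

**Definition 2.** (Large-signal damping) A trajectory is *$\Gamma$-damped* in a given norm if

$$t\,\|\dot x(t)\|\le\Gamma\,\|x(0)-x^*\|\qquad\text{for all }t>0. \tag{5}$$

**Remark 1.** *(Interpretation)* Like the damping ratio, (5) is invariant under a change of time scale. A mode $e^{\lambda t}$ with damping ratio $\zeta$ has $\sup_t t|\lambda e^{\lambda t}|=1/(e\zeta)$. Hence, if all trajectories of a linear system are $\Gamma$-damped, every nonzero pole has damping ratio at least $1/(e\Gamma)$.

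For any system, (5) bounds the path length on $[t_1,t_2]$ by $\Gamma\|x(0)-x^*\|\ln(t_2/t_1)$. It thus limits the number of swings of a given amplitude in each decade of time, whatever their frequency. A decay rate gives no such limit.

**Problem 1.** Determine whether the trajectories of a certified system are $\Gamma$-damped, with a constant $\Gamma$ that depends neither on the number of subsystems nor on the strength of the nonlinearities.

**Remark 2.** *(Why the Jacobians along a trajectory do not suffice)* Let $x^*=0$. Contraction analysis uses the relations $\dot x=-\bar J(t)x$ and $\ddot x=-J(t)\dot x$, where $J$ is the negative Jacobian and $\bar J$ is an average of such matrices. Consider the spiral $x(t)=e^{-\varepsilon t}(\cos t,\sin t)$. Whenever $a\cdot b>0$, the matrix $bb^\top/(a\cdot b)\succeq0$ maps $a$ to $b$. Hence, the spiral satisfies both relations with symmetric positive semi-definite matrices, which meet every sector condition with apex $0$. Yet it requires $\Gamma\ge1/(e\varepsilon)$.

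## 3 Decentralized Certification of Large-Signal Damping

### 3.1 Vector Fields with Sectorial Jacobians

A real matrix $J$ is called *$\mu$-sectorial* if $\operatorname{He}J\succeq0$ and

$$|b\cdot Ja-a\cdot Jb|\le\mu\,(a\cdot Ja+b\cdot Jb)\qquad\text{for all real }a,b. \tag{6}$$

These matrices form a closed convex cone. Evaluating the quadratic form of $J$ at $a+jb$ shows that $\operatorname{He}(e^{-j\theta}J)\succeq0$ if and only if $J$ is $\cot\theta$-sectorial.

**Lemma 1.** Let $f$ be Lipschitz with $\mu$-sectorial Jacobians on a neighborhood of the ball $|x|\le R$ in $\mathbb R^n$, and let $f(0)=0$. Every solution of $\dot x=-f(x)$ with $|x(0)|\le R$ remains in the ball and satisfies

$$t\,|\dot x(t)|\le\frac8\pi(4+\mu)\,|x(0)|,\qquad t>0.$$

*Proof:* We may take $R=|x(0)|$. Mollify $f$, subtract the value of the mollified field at $0$, and add $\varepsilon x$. The resulting fields are smooth, vanish at $0$, have $\mu$-sectorial Jacobians, and approximate $f$ uniformly on the ball. It therefore suffices to treat a smooth $f$ with $\operatorname{He}f'\succeq\varepsilon I$.

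Then $f$ is monotone, i.e., $(f(a)-f(b))\cdot(a-b)\ge0$. Both $|x(t)|$ and $|\dot x(t)|$ are nonincreasing and decay exponentially. The main task is to prove

$$\int_0^\infty|\dot x|^2dt\le\frac{4+\mu}{\pi}H,\qquad H\triangleq\int_0^\infty\frac{|x(h)-x(0)|^2}{h^2}\,dh. \tag{7}$$

(i) *A surface spanning the trajectory.* Let $U(t,v)$, $v>0$, be the Poisson integral of the even function $x(|t|)$. It is harmonic and takes values in the ball. Its gradient has at most a logarithmic singularity at the origin. At distance $r\to\infty$, we have $U=O(r^{-1})$ and $\nabla U=O(r^{-2})$. These bounds justify the integrations by parts below.

With $J=f'(U)$,

$$\partial_t\big(f(U)\cdot U_v\big)-\partial_v\big(f(U)\cdot U_t\big)=U_v\cdot JU_t-U_t\cdot JU_v.$$

Integrate over the quadrant $t,v>0$, and put $m(v)=U(0,v)$. Since $f(x)\cdot\dot x=-|\dot x|^2$, inequality (6) yields

$$\int_0^\infty|\dot x|^2dt\le\mu\,\mathcal E-\int_0^\infty f(m)\cdot m'\,dv, \tag{8}$$

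where

$$\mathcal E=\iint_{t,v>0}\big(\partial_tf(U)\cdot U_t+\partial_vf(U)\cdot U_v\big)\,dt\,dv.$$

(ii) *The surface term.* Since $U$ is harmonic, its Dirichlet pairing with $f(U)$ over the half-plane depends only on the boundary values. It is given by the polarized Douglas formula [12]. Define

$$d(t,s)=\big(f(x(t))-f(x(s))\big)\cdot\big(x(t)-x(s)\big)\ge0.$$

By evenness, the formula reads

$$\mathcal E=\frac1{2\pi}\iint_{t,s>0}d(t,s)\Big[\frac1{(t-s)^2}+\frac1{(t+s)^2}\Big]dt\,ds.$$

The second kernel is at most the first, so that

$$\mathcal E\le\frac2\pi\int_0^\infty\frac1{h^2}\int_0^\infty d(t+h,t)\,dt\,dh.$$

The differential equation gives $d(t+h,t)=-\frac12\partial_t|x(t+h)-x(t)|^2$. The inner integral thus equals $\frac12|x(h)-x(0)|^2$, and $\mathcal E\le H/\pi$.

(iii) *The boundary term.* We have $m(v)=\int_0^\infty p_v(t)x(t)\,dt$ with the probability density $p_v(t)=\frac2\pi\frac{v}{t^2+v^2}$. Since $\int\partial_vp_v\,dt=0$ and $\int p_v(x-m)\,dt=0$,

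$$-m'(v)=\int_0^\infty q_v(t)\big(x(t)-m(v)\big)\,dt,\qquad q_v\triangleq\frac{p_v}v-\partial_vp_v=\frac{4v^2}{\pi(t^2+v^2)^2}.$$

The kernel $q_v$ is positive and decreasing in $t$. Monotonicity of $f$ gives

$$f(m)\cdot(x-m)\le f(x)\cdot(x-m)=-\tfrac12\partial_t|x-m|^2.$$

Multiplying by $q_v$ and integrating by parts in $t$, we obtain

$$-f(m)\cdot m'\le\tfrac12q_v(0)\,|x(0)-m|^2=\frac{2\,|m(v)-x(0)|^2}{\pi v^2}.$$

Moreover, $m(v)-x(0)=\int_0^\infty p_1(\tau)\big(x(\tau v)-x(0)\big)d\tau$. By Minkowski's inequality,

$$\int_0^\infty\frac{|m(v)-x(0)|^2}{v^2}\,dv\le\Big(\int_0^\infty p_1(\tau)\sqrt\tau\,d\tau\Big)^2H=2H.$$

Hence, the boundary term in (8) is at most $4H/\pi$. Together with (ii), this proves (7).

(iv) *The pointwise estimate.* From $|x(h)-x(0)|\le\min\{h|\dot x(0)|,2R\}$, we get $H\le4R|\dot x(0)|$. Let $g(t)=\int_t^\infty|\dot x|^2$ and $c=4(4+\mu)/\pi$. Applying (7) from the initial time $t$ gives $g\le cR\sqrt{-g'}$. Thus, $(1/g)'\ge(cR)^{-2}$ wherever $g>0$, and $g(t)\le c^2R^2/t$. Since $|\dot x|$ is nonincreasing,

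$$\tfrac t2|\dot x(t)|^2\le g(t/2)\le 2c^2R^2/t.$$

Therefore, $t|\dot x(t)|\le2cR$. $\square$

### 3.2 Real Form of a Complex Storage Matrix

Lem. 1 needs a real inner product, whereas $P_k$ is complex in general. The next lemma splits $P_k$ into a real inner product and a skew-symmetric matrix. The subscript $k$ is omitted.

**Lemma 2.** Let $P\succ0$ and $PB=C^\top$, with $B$ and $C$ real. After a real change of coordinates,

$$P=e^{-2j\theta K},\qquad C=B^\top,\qquad KB=0, \tag{9}$$

where $K$ is real and skew-symmetric. In these coordinates, let $M$ be any real matrix with $\operatorname{He}(e^{-j\theta}PM)\succeq0$, and define $\mathcal M(\xi)=e^{\xi}e^{\xi K}Me^{-\xi K}$. Then:

a) $\operatorname{He}\mathcal M(\xi)\succeq0$ for $|\operatorname{Im}\xi|\le\theta$. In particular, $\operatorname{He}M\succeq0$.

b) The matrix $M_1=M+KM-MK$ satisfies, for all real $a$ and $b$,
$$|b\cdot M_1a|\le\frac{\pi}{2\theta}\sqrt{(a\cdot Ma)(b\cdot Mb)}.$$

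c) $M$ is $\mu$-sectorial for a finite $\mu$ that depends only on $P$ and $\theta$. If $P$ is real, one can take $\mu=\cot\theta$.

*Proof:* First choose coordinates in which the entrywise real part of $P$ is $I$. Then $P=I+jZ$, where $Z$ is real and skew-symmetric with $\|Z\|<1$. Since $PB$ is real, $ZB=0$ and $C=B^\top$. Now

$$I+jZ=(I+Z^2)^{1/2}\,e^{j\arctan Z}.$$

The further change of coordinates $(I+Z^2)^{1/4}$ commutes with $Z$ and fixes $B$ and $C$. This gives (9) with $K=-(\arctan Z)/(2\theta)$.

a) The matrix $\mathcal M(-j\theta)=e^{-j\theta}P^{1/2}MP^{-1/2}$ is congruent to $e^{-j\theta}PM$, so its Hermitian part is positive semi-definite. A real shift of $\xi$ acts by a positive factor and an orthogonal similarity. Hence, a) holds on the line $\operatorname{Im}\xi=-\theta$, and by conjugation on $\operatorname{Im}\xi=\theta$.

For a complex vector $u$, the harmonic function $\operatorname{Re}\,u^{\mathsf H}\mathcal M(\xi)u$ is $O(e^{|\operatorname{Re}\xi|})$ on the strip. The strip has width $2\theta<\pi$, so the Phragmén–Lindelöf principle gives a).

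b) The map $\omega=\tanh\big(\pi\xi/(4\theta)\big)$ sends the open strip onto the unit disc. Write $\mathcal M=M+\sum_{l\ge1}N_l\omega^l$. For $0<r<1$ and $l\ge1$,

$$r^lN_l=\frac1\pi\int_0^{2\pi}e^{-jl\varphi}\operatorname{He}\mathcal M\big|_{\omega=re^{j\varphi}}\,d\varphi.$$

By a), the Cauchy–Schwarz inequality, and the mean value property,

$$|b\cdot N_la|\le2\sqrt{(a\cdot Ma)(b\cdot Mb)},\qquad l\ge1. \tag{10}$$

Since $M_1=\mathcal M'(0)=\frac\pi{4\theta}N_1$, b) follows.

c) The function $g(\xi)=b^\top\mathcal M(\xi)a$ is a combination of exponentials $e^{(1+\lambda-\lambda')\xi}$, where $\lambda$ and $\lambda'$ are eigenvalues of $K$. These eigenvalues are imaginary, so no exponent vanishes. Hence, $g$ solves a linear differential equation that depends only on $K$ and has a nonzero constant coefficient.

Consequently, $g(0)$ is a fixed linear combination of finitely many derivatives $g^{(l)}(0)$ with $l\ge1$. By (10), $|b\cdot Ma|\le\mu\sqrt{(a\cdot Ma)(b\cdot Mb)}$ with $\mu=\mu(K,\theta)$, which implies (6). If $P$ is real, then $K=0$ and $\operatorname{He}(e^{-j\theta}M)\succeq0$. $\square$

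Let $Q_k$ be the real matrix that represents the Euclidean inner product of (9) in the original coordinates. It is the matrix geometric mean of $P_k$ and $\bar P_k$, and $Q_k=P_k$ if $P_k$ is real. Let $\mu_k$ be the constant in c). Each owner obtains $Q_k$ and $\mu_k$ from its own $P_k$.

### 3.3 Main Results

The following theorem solves Problem 1.

**Theorem 1.** Let (1)–(2) be certified. Suppose that the closed $Q$-ball centered at $x^*$ with radius $R=\|x(0)-x^*\|_Q$ lies in the domain of the closed loop. Then, for $0<\tau\le t$,

$$\|x(t)-x^*\|_Q\le e^{-\sigma t}R,\qquad \|\dot x(t)\|_Q\le\frac{\Gamma}{\tau}\,e^{-\sigma(t-\tau)}R,$$

where

$$\Gamma=\frac8\pi\big(4+\max\{\cot\theta,\mu_1,\dots,\mu_N\}\big).$$

In particular, the trajectory is $\Gamma$-damped. If all $P_k$ are real, then $\Gamma<11/\zeta$.

*Proof:* Use the coordinates (9) in each subsystem, and shift $x^*$ to the origin. The closed loop is $\dot x=-f(x)$ with

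$$f'(x)=\sigma I+\operatorname{diag}\{-a_k'(x_k)-\sigma I\}+BF'(\eta)B^\top.$$

This holds almost everywhere because $B^\top$ is surjective. By (3) and Lem. 2c), the $k$th diagonal block is $\mu_k$-sectorial. By (4), the last term is $\cot\theta$-sectorial. Lem. 1 thus gives $\tau|\dot x(\tau)|\le\Gamma R$.

Since $\operatorname{He}f'\succeq\sigma I$, any two solutions in the ball approach each other at the rate $\sigma$. Comparing $x(t)$ with the equilibrium gives the first estimate. Comparing it with $x(t+h)$ and letting $h\to0$ gives $|\dot x(t)|\le e^{-\sigma(t-\tau)}|\dot x(\tau)|$, and hence the second. Finally, $4+\cot\theta\le\sqrt{17}/\sin\theta$ and $8\sqrt{17}/\pi<11$. $\square$

For $N=1$, $F=0$, and a real $P$, Th. 1 states that the sector LMI of [2], imposed on all Jacobians, guarantees large-signal damping. For complex storage matrices, $\mu_k$ can grow exponentially with the order of subsystem $k$ (Section 5.2). The next theorem removes this dependence for an important class.

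We call the network *reciprocal* if $F=\nabla W$ for a scalar function $W$. Every network of two-terminal resistors is reciprocal. The outputs are measured by

$$\|\eta\|_c^2=\sum_k\eta_k^\top(C_kB_k)^{-1}\eta_k,$$

where $(C_kB_k)^{-1}$ is the high-frequency port capacitance in an electrical network.

**Theorem 2.** Under the assumptions of Th. 1, let every $a_k$ be affine and let the network be reciprocal. Then

$$t\,\|\dot\eta(t)\|_c\le\Gamma_0\,\|x(0)-x^*\|_P,\qquad \Gamma_0=\max\Big\{1,\frac{\pi}{4\theta}\Big\}. \tag{11}$$

*Proof:* Condition (3) remains valid with $\sigma=0$. In deviation variables and the coordinates (9),

$$\dot x=-Mx+Bw,\qquad\eta=B^\top x,\qquad w=-\nabla W(\eta),$$

where $W$ is normalized by $W(0)=0$ and $\nabla W(0)=0$. By (4), $W$ is convex on the image of the ball. Hence, $0\le W\le-\eta\cdot w$, and $\dot\eta\cdot\dot w\le0$ almost everywhere. Define

$$z=t\dot x+Kx,\qquad V=\Gamma_0^2|x|^2+|z|^2+2t\,W(\eta). \tag{12}$$

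Both are locally Lipschitz in $t$. Since $KB=0$,

$$B^\top z=t\dot\eta,\qquad \dot z=-Mz-M_1x+B(w+t\dot w).$$

In $\dot V$, the term $t\dot\eta\cdot w$ cancels against $t\,dW/dt$. This leaves

$$\tfrac12\dot V=-\big[\Gamma_0^2\,x\cdot Mx+z\cdot Mz+z\cdot M_1x\big]+\big[W+\Gamma_0^2\,\eta\cdot w\big]+t^2\dot\eta\cdot\dot w.$$

The first bracket is nonnegative by Lem. 2b), since $\pi/(2\theta)\le2\Gamma_0$. The second is nonpositive, since $\Gamma_0\ge1$. Thus, $V(t)\le V(0)$.

The orthogonal projection of $z$ onto the range of $B$ has the norm $t\|\dot\eta\|_c$, so that $t^2\|\dot\eta\|_c^2\le V(t)$. For real $x$,

$$x^\top Px=x^\top\cosh\big(2\theta\sqrt{K^\top K}\big)x\ge|x|^2+2\theta^2|Kx|^2. \tag{13}$$

As $2\theta^2\Gamma_0^2\ge\pi^2/8>1$, we obtain $V(0)=\Gamma_0^2|x(0)|^2+|Kx(0)|^2\le\Gamma_0^2\|x(0)\|_P^2$. $\square$

After an impulsive disturbance, $x(0)-x^*$ lies in the range of $B$, and $\|x(0)-x^*\|_P=\|\eta(0)-\eta^*\|_c$. Then (11) involves port quantities only. For scalar ports, a bound in port quantities holds after any disturbance of finite duration.

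**Theorem 3.** Let the subsystems be linear and minimal with scalar ports, let the network be reciprocal, and let the certificate hold globally. Suppose that the system starts at $x^*$ at time $-T$, and that a square-integrable disturbance $d$ is added to $w$ on $[-T,0]$. With $E=\int_{-T}^0(\eta-\eta^*)\cdot d\,dt$,

$$t\,\|\dot\eta(t)\|_c\le\Gamma_1\sqrt E,\qquad t>0,$$

where $\Gamma_1$ depends only on $\theta$.

*Proof:* We use deviation variables, and $c$ denotes constants that depend only on $\theta$. Let $E_k=\int_{-T}^0\eta_kw_k\,dt$, where $w_k$ includes the disturbance. Monotonicity of $F$ gives $\sum_kE_k\le E$.

Put $\vartheta=\theta/4$. Since $F'$ is symmetric, (4) also holds at the angle $\vartheta$. By Th. 2, it therefore suffices to solve (3), with $\sigma=0$ and this angle, by a matrix $P_k'$ with $\|x_k(0)\|^2_{P_k'}\le cE_k$. We fix $k$ and write $(A,B,C)$ for the subsystem and $G$ for its transfer function.

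(i) *Choice of $P'$.* The system $(e^{-j\vartheta}A,B,C)$ is minimal, and it is passive by Lem. 2a). Its available storage is the supremum of $-\operatorname{Re}\int_0^\infty\bar v\,\eta\,dt$ over compactly supported inputs $v\in L^2$. By [13], it has the form $\frac12\|x\|_{P'}^2$, where $P'\succ0$ solves (3) at the angle $\vartheta$.

The poles of $G$ lie in the closed sector, so its only possible pole on the imaginary axis is a simple pole at $0$. The corresponding integrator is lossless and unaffected by the rotation. Its available storage equals the energy supplied to it. Since the available storage of a sum is at most the sum of the available storages, we may remove the integrator and assume that $A$ is Hurwitz.

(ii) *Harnack estimates.* Let $r(\lambda)=\operatorname{Re}G(j\lambda)$, which is even. For real $\lambda\ne0$, Lem. 2a) shows that $g_\lambda(\xi)=e^\xi G(e^\xi j\lambda)$ has a nonnegative real part for $|\operatorname{Im}\xi|<\theta$. Removing the integrator does not change this real part. The Harnack and Schwarz inequalities on the strip give, for real $\xi$ and $|\varphi|\le\theta/2$,

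$$r(e^\xi\lambda)\ge e^{-c|\xi|}r(\lambda),\qquad \operatorname{Re}g_\lambda(j\varphi)\ge r(\lambda)/c,\qquad |g_\lambda(j\varphi)-g_\lambda(0)|\le c\,r(\lambda). \tag{14}$$

Let $\gamma$ be the contour formed by the rays $\arg s=\pm(\pi+\theta)/2$. Since $g_\lambda(0)+g_{-\lambda}(0)=2r(\lambda)$, the last inequality yields

$$|G(s)+G(-s)|\le c\,r(|s|),\qquad s\in\gamma. \tag{15}$$

(iii) *A weighted embedding.* If $r\equiv0$, then $G=0$ and nothing remains to be proved. Otherwise, let $O$ be the outer function on the left half-plane with $|O(j\lambda)|^2=r(\lambda)$. The Poisson average at $s$ of $\big|\ln(|\lambda|/|s|)\big|$ is bounded uniformly in $s$. Hence, the first inequality in (14) gives $|O(s)|^2\ge r(|s|)/c$.

Arc length on a ray from the origin is a Carleson measure [14]. Thus, for every $\phi$ in the Hardy space $H^2$ of the left half-plane and every such ray $\ell$ in that half-plane,

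$$\int_\ell r(|s|)\,|\phi(s)|^2\,|ds|\le c\int_{\mathbb R}r(\lambda)\,|\phi(j\lambda)|^2\,d\lambda. \tag{16}$$

(iv) *Past and future.* Define $\phi(s)=\int_{-T}^0e^{-st}w_k(t)\,dt$ and $\psi(s)=\int_0^\infty e^{st}\bar v(t)\,dt$. Then $x_k(0)=\phi(A)B$. By Parseval's identity, $\operatorname{Re}\int_0^\infty\bar v\eta\,dt=\operatorname{Re}h+E'$, and

$$E_k=\frac1{2\pi}\int r\,|\phi(j\lambda)|^2d\lambda,\qquad E'=\frac1{2\pi}\int\operatorname{Re}g_\lambda(j\vartheta)\,|\psi(j\lambda)|^2d\lambda.$$

Here, the contribution of the free response is

$$h=C\psi(e^{-j\vartheta}A)\phi(A)B=\frac1{2\pi j}\int_\gamma\big(G(s)+G(-s)\big)\phi(s)\,\psi(e^{-j\vartheta}s)\,ds.$$

The added term $G(-s)$ contributes nothing, because it is holomorphic to the left of $\gamma$. Both $\gamma$ and $e^{-j\vartheta}\gamma$ consist of rays in the left half-plane. By (14)–(16) and the Cauchy–Schwarz inequality, $|h|\le c\sqrt{E_kE'}$. Therefore, $-\operatorname{Re}h-E'\le c^2E_k/4$ for every $v$, which is the required bound. $\square$

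## 4 Application to DC Microgrids

Consider a DCMG with the admittance matrix $Y=Y^\top\succeq0$ and the node voltages $u_k$. Its energy storage systems (ESSs) are described by minimal, strictly proper linear models, such as the buck ESS model of [1]. The boost ESS of [1] has a voltage-dependent input matrix and is not covered.

A photovoltaic array (PV) or a CPL with power $p_k$ is kept in its nonlinear form,

$$c_k\dot u_k=-i_k\pm p_k/u_k,$$

with $+$ for a PV. Following [1], these are called fixed devices. For an ESS, let $c_k=(C_kB_k)^{-1}$. The grid may also contain any number of two-terminal elements with locally Lipschitz, nondecreasing current–voltage characteristics, such as surge arresters or diodes with series resistance.

The operator chooses voltage limits $0<u_k^-<u_k^+$ for the fixed devices. It sets $g_k^-=p_k/(u_k^+)^2$ for PVs and $g_k^-=-p_k/(u_k^-)^2$ for CPLs. With the vector $\mathbf y^{\mathrm t}$ of ESS indices, the network condition is

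$$\cos\theta\,Y+\operatorname{diag}\{\mathbf y^{\mathrm t},\ \cos\theta\,\mathbf g^-\}\succeq0. \tag{17}$$

This is the inequality enforced by the sector grid code of [1], evaluated for the chosen limits.

**Corollary 1.** Suppose that (17) holds and that each ESS satisfies (3) with its index. Let $x^*$ be an equilibrium, and define

$$\rho^2=\sum_{\text{ESS}}\|x_k(0)-x_k^*\|_{P_k}^2+\sum_{\text{fixed}}c_k\big(u_k(0)-u_k^*\big)^2.$$

If $\rho<\sqrt{c_k}\min\{u_k^*-u_k^-,\,u_k^+-u_k^*\}$ for every fixed device, then these voltages stay within their limits, and

$$\sum_kc_k\dot u_k(t)^2\le\Gamma_0^2\rho^2/t^2,\qquad t>0.$$

In particular, $u_k$ makes at most $\Gamma_0\rho\ln(t_2/t_1)/(a\sqrt{c_k})$ consecutive swings of size $a$ on $[t_1,t_2]$.

*Proof:* Move the currents $\pm p_k/u_k$ into the network, which remains reciprocal. Each fixed device then becomes a capacitor and satisfies (3) with $P_k=c_k$, $y_k=0$, and $\sigma=0$. Within the voltage limits, $F'\succeq Y+\operatorname{diag}\{0,\mathbf g^-\}$, so (17) implies (4).

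By (13), $\|x(0)-x^*\|_Q\le\rho$. On the $Q$-ball of radius $\rho$, we have $\sqrt{c_k}\,|u_k-u_k^*|\le\rho$, so this ball respects the limits. Ths. 1 and 2 apply, and integrating $|\dot u_k|$ bounds the number of swings. $\square$

The owners therefore perform no additional test. The operator only has to choose limits that contain the transients as well as the equilibria. A load step is covered by taking $x(0)$ and $x^*$ to be the equilibria before and after the step.

## 5 Case Study

### 5.1 Sharpness of the Constants

*Light damping.* Let $N=1$, $F=0$, and $B=C=P=I_2$. Let $a(x)=-Mx$, where $M$ is the rotation by $\beta$. The system is certified with $\sigma=0$, and $\sup_t t|\dot x(t)|=|x(0)|/(e\zeta)$. Hence, the order $1/\zeta$ in Th. 1 is optimal.

*Strong damping.* Let $\dot\eta=-\operatorname{sat}(\eta/\delta)$ and $\eta(0)=1$. This is a capacitor with a saturating resistor, and it is certified for every $\theta$. Since $t|\dot\eta(t)|=t$ for $t<1-\delta$, no constant below $1$ is possible in (11).

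Thus, $\Gamma_0$ is optimal for $\zeta\ge1/\sqrt2$, and it is within the factor $e\pi/4<2.14$ of optimal for every $\zeta$. The specification $\beta=5\pi/12$ used in [1] gives $\Gamma_0=3$. A single linear mode with this damping ratio already requires $1.42$.

### 5.2 Comparison with Real Storage Matrices

Th. 2 does not follow from an estimate for a real inner product, such as Lem. 1. Let $\delta=\sin\beta\sin(\beta/2)$, and define

$$G(s)=\frac1{s+Y_0(s)},\qquad Y_0(s)=\prod_{i=1}^n\Big(1+\frac{\delta L^i}{s+L^i}\Big).$$

For $|\arg s|\le\pi-\beta$, the argument of the $i$th factor has modulus at most $\beta/2$. It is also $O(\min\{|s|/L^i,L^i/|s|\})$. For large $L$, we therefore have $|\arg Y_0|\le\beta$. Then $\nu+e^{-j\theta}Y_0(e^{j\theta}\nu)$ has a positive real part for $\operatorname{Re}\nu>0$. Hence, $G$ satisfies the local condition with index zero for every $n$.

Now take a minimal realization and any real $Q\succ0$ with $QB=C^\top$. Suppose that $M=-A$ is $\mu$-sectorial in coordinates with $Q=I$. Expanding $G$ at infinity gives $|B|=1$ and $B\cdot MB=1$. For $x=M^{-1}B$, we have $x\cdot Mx=G(0)=(1+\delta)^{-n}$. By (6) and the Cauchy–Schwarz inequality,

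$$1=B\cdot Mx\le(1+\mu)\sqrt{(B\cdot MB)(x\cdot Mx)}=(1+\mu)(1+\delta)^{-n/2}.$$

Every real storage matrix thus has an exponentially large $\mu$, whereas $\Gamma_0$ and $\Gamma_1$ do not depend on $n$.

## 6 Conclusion

This paper shows that a decentralized damping certificate, imposed on all linearizations with constant storage matrices, limits large-signal oscillations independently of the network size. For linear subsystems in reciprocal nonlinear networks, the bound on the outputs is also independent of the subsystem orders. For DCMGs with linear ESSs, it follows from the existing sector grid code within prescribed voltage limits.

It remains open whether the independence of the order extends to nonreciprocal networks, and what the best constant is for $\zeta<1/\sqrt2$. State-dependent storage and input matrices, as needed for boost converters, and the frequency strip of [1] are not treated here.
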